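# Near-Optimal Static Ground Holding with a Dual Network Whose Size Does Not Depend on the Number of Scenarios

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ball, Hoffman, Odoni and Rifkin proved that the static stochastic ground holding problem with $T$ periods and $Q$ capacity scenarios is a dual network problem of size $O(QT)$. We remove the dependence on $Q$, at the price of a factor $1+\varepsilon$ in expected cost. Let $r$ be the ratio of air delay cost to ground delay cost. For any capacity distribution that can be sampled, two dual network problems, each built on $O(rT\varepsilon^{-2}\log(2/\delta))$ sampled scenarios, give an integer plan that is within $1+\varepsilon$ of optimal with probability at least $1-\delta$. For $r,T\ge2$ and small $\varepsilon,\delta$, no method can improve this sample size by more than a constant factor. For fixed $r\ge2$, fixed small $\delta$, small $\varepsilon$ and polynomially bounded integer data, the running time is $T^2/\varepsilon^2$ up to logarithmic factors, and this is also best possible. The sample bound follows from a theorem on two-stage dual network programs with positive first-stage costs and nonnegative Lipschitz recourse. The number of variables does not appear in that theorem.

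## 1 Introduction

A ground delay program must be issued hours before the weather that motivates it is known. If too few flights are held at their origins, the rest queue in the air. If too many are held, runway capacity is wasted. A stochastic planning model weighs these two errors against a distribution of airport capacity profiles.

Richetta and Odoni [1] described this distribution by a list of $Q$ scenarios. Ball, Hoffman, Odoni and Rifkin [2] gave an aggregate version of the model and proved that the transpose of its constraint matrix is a network matrix. An optimal integer plan can therefore be read from a min-cost flow problem with $O(QT)$ arcs. Later models added equity and dynamic revision; see, e.g., Kotnyek and Richetta [3], Mukherjee and Hansen [4], and Estes and Ball [5]. With the almost-linear flow algorithm of Chen et al. [6], or the recent near-linear one [7], the model of [2] can be solved about as fast as its scenario list can be read.

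The remaining obstacle is the list itself. If capacity can take two values in each period, there may be $2^T$ scenarios. Their probabilities are rarely known, and the planner may have only a simulator or a record of comparable days. We ask how large the network has to be in this setting.

Solving a sampled problem is a standard remedy. Shapiro and Nemirovski [8] give general bounds on the sample size. Charikar, Chekuri and Pál [9] and Swamy and Shmoys [10] obtain relative-error guarantees for two-stage problems in terms of a ratio between second-stage and first-stage costs. Applied to ground holding, with the order of magnitude of the optimum known, the covering argument of [8] needs about $r^2T^3/\varepsilon^2$ scenarios. Stochastic mirror descent [11] needs about $r^2T^2/\varepsilon^2$, which is the best earlier bound we know. Both figures omit logarithms.

The closest problem-specific work concerns two related models. Begen, Levi and Queyranne [12] and Ge, Wan, Wang and Zhang [13] prove polynomial sample bounds for appointment scheduling, which also has dual network structure. For the newsvendor problem, which corresponds to a single period, Levi, Perakis and Uichanco [14] prove a bound of order $r/\varepsilon^2$, and Cheung and Simchi-Levi [15] prove a matching lower bound.

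This paper contains three results. First, $O(rT\varepsilon^{-2}\log(2/\delta))$ sampled scenarios suffice for every capacity distribution. The tractability result of [2] thus extends, as a randomized approximation scheme, to scenario sets that are exponentially large or infinite. Second, the same bound holds for any number of airports whose plans are linked by difference constraints, and for convex delay costs whose marginal rates are suitably bounded. Third, for $r,T\ge 2$ and small $\varepsilon,\delta$, the sample size is optimal up to a constant factor. When $r$ and $\delta$ are also fixed and the data are polynomially bounded, the single-airport running time is optimal up to logarithmic factors.

The upper bound uses Dudley's chaining method [16], the translation inequality of discrete convex analysis (see Murota [17]), and lattice comparisons in the manner of Topkis [18]. As in [9], we estimate differences of costs, since the costs themselves may be heavy-tailed. Dual network structure enters twice. It bounds the total variation of the recourse cost along a particular path between two plans. It also lets one sample supply upper bounds on the variables for a second sample. Combining solutions from several samples to remove a logarithm has a precedent in learning theory [19].

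Section 2 gives the model and the procedure. Section 3 proves the upper bounds. Section 4 constructs the instances behind the lower bounds, and Section 5 lists limitations and open questions.

## 2 Model Formulation

We follow the notation of [2]. The demand in period $t$ is $D_t\in\mathbb Z_+$. Holding one flight for one period costs $c_g>0$ on the ground and $c_a>c_g$ in the air, and $r=c_a/c_g$. The capacity profile $M=(M_1,\dots,M_T)$ is a random vector in $\mathbb Z_+^T$ with an arbitrary distribution, from which we can draw independent samples.

A plan specifies the number $G_t$ of flights held on the ground beyond period $t$. This determines the planned arrivals $A_t$ and the random airborne queue $W_t$. All remaining flights land in period $T+1$. The problem is

$$(SGHP)\qquad \min\ F(G)=c_g\sum_{t=1}^T G_t+c_a\,\mathbb E\sum_{t=1}^T W_t \tag{1}$$

$$A_t=D_t+G_{t-1}-G_t\ge0,\qquad G_t\in\mathbb Z_+,\qquad t=1,\dots,T\quad(G_0=0) \tag{2}$$

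$$W_t=\max\{0,\ W_{t-1}+A_t-M_t\},\qquad t=1,\dots,T\quad(W_0=0). \tag{3}$$

When $M$ takes $Q$ values, this is the model of [2].

Let $Z_t=G_t+W_t$ be the total backlog. By (3), $Z$ is the least solution of

$$Z_0=0,\qquad Z_t-G_t\ge0,\qquad Z_t-Z_{t-1}\ge D_t-M_t. \tag{4}$$

Each constraint in (2) and (4) bounds a variable or a difference of two variables. This is the dual network structure found in [2]. Solving (4) gives

$$Z_t=\max_{0\le s\le t}\Big\{G_s+\sum_{u=s+1}^t(D_u-M_u)\Big\}. \tag{5}$$

Formula (5) defines $W_t=Z_t-G_t\ge0$ for every $G\in\mathbb Z^T$, feasible or not. It also shows that

$$|W_t(G)-W_t(G')|\le2\|G-G'\|_\infty. \tag{6}$$

We will work with a wider class of problems. Call $f:\mathbb Z^n\to\mathbb R$ a *dual network function* if

$$f(x)=\min\Big\{\sum_{(j,l)\in E}\phi_{jl}(y_l-y_j)\ :\ y\in\mathbb Z^V,\ y_0=0,\ y_j=x_j\ (1\le j\le n)\Big\}.$$

Here $(V,E)$ is a finite directed graph with $V\supseteq\{0,\dots,n\}$, each $\phi_{jl}:\mathbb Z\to\mathbb R\cup\{+\infty\}$ is convex, and the minimum is finite and attained for every $x$. Infinite values express difference constraints. The general problem is

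$$(DN)\qquad \min_{x\in\mathcal X}\ F(x)=\sum_{j=1}^n\psi_j(x_j)+\mathbb E\sum_{i=1}^m f_i(x,\omega),$$

where $\omega$ is a random scenario. We make three assumptions.

- **(A1)** $\mathcal X\subseteq\mathbb Z_+^n$ is finite and nonempty, and is defined by bounds and difference constraints.
- **(A2)** Each $\psi_j$ is convex, with $\psi_j(0)=0$ and $c_j:=\psi_j(1)>0$.
- **(A3)** Each $f_i(\cdot,\omega)$ is a nonnegative dual network function, and each $f_i(x,\cdot)$ has finite mean. There are a number $L_i>0$ and a nonempty set $J_i$, neither depending on $\omega$, such that
$$|f_i(x,\omega)-f_i(x',\omega)|\le L_i\max_{j\in J_i}|x_j-x'_j|\qquad\text{for all }x,x'\in\mathbb Z^n.$$

The *cost ratio* of $(DN)$ is

$$\rho=\max_j\ \frac1{c_j}\sum_{i:\,j\in J_i}L_i .$$

By (4) and (6), $(SGHP)$ is the case $m=1$, $L_1=2c_aT$, $c_j=c_g$. Its cost ratio is $\rho=2rT$.

Our procedure draws two independent samples of $N$ scenarios each. Let $\hat F_1$ and $\hat F_2$ be the objective functions in which the expectation is replaced by the corresponding sample average.

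1. Find a minimizer $x^1$ of $\hat F_1$ over $\mathcal X$, without using the second sample.
2. Return a minimizer $x^2$ of $\hat F_2$ over $\{x\in\mathcal X:x\le x^1\}$.

Ties may be broken arbitrarily. Step 2 only adds upper bounds, so both steps are dual network problems. In ground holding terms, the first sample proposes holds, and the second may cancel holds but may not add any.

## 3 Theoretical Results

We write $F^*$ for the optimal value and $\hat{\mathbb E}$ for an average over $N$ independent scenarios. The symbols $\wedge$ and $\vee$ denote coordinatewise minimum and maximum, and $[0,U]$ is the set of integer vectors between $0$ and $U$.

**Theorem 3.1** *Let $(DN)$ satisfy (A1)–(A3), let $0<\varepsilon\le1$ and $0<\delta<1$, and suppose that*

$$N\ \ge\ 260000\,\frac{\rho}{\varepsilon^2}\Big(1+2\ln\frac6\delta\Big). \tag{7}$$

*Then $F(x^2)\le(1+\varepsilon)F^*$ with probability at least $1-\delta$.*

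The proof needs three lemmas. The first is a form of the standard translation inequality for L$^\natural$-convex functions [17]. Call $a,b\in\mathbb Z^n$ *aligned* if, with $a_0=b_0=0$,

$$(a_j-a_l)(b_j-b_l)\ge0\qquad\text{for all }0\le j,l\le n.$$

A *monotone image* of a vector $\Delta$ is obtained by applying to every coordinate one nondecreasing function $\mathbb Z\to\mathbb Z$ that vanishes at $0$. Sums of monotone images of $\Delta$ are monotone images of $\Delta$, and any two monotone images of $\Delta$ are aligned.

**Lemma 3.2** *If $f$ is a dual network function and $a,b$ are aligned, then*

$$f(x+a)+f(x+b)\le f(x)+f(x+a+b).$$

*In particular, $f(x\vee x')+f(x\wedge x')\le f(x)+f(x')$.*

PROOF: The points $(a_j,b_j)$ form a chain in $\mathbb Z^2$ that contains the origin. Extend this chain to a doubly infinite monotone lattice path $(\alpha(k),\beta(k))$, indexed so that $\alpha(k)+\beta(k)=k$. Then $\alpha$ and $\beta$ are nondecreasing, $\alpha(a_j+b_j)=a_j$, and $\beta(a_j+b_j)=b_j$.

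Let $y$ and $y+\gamma$ attain the minima that define $f(x)$ and $f(x+a+b)$. Then $y+\alpha(\gamma)$ and $y+\beta(\gamma)$ are admissible in the minima for $f(x+a)$ and $f(x+b)$. For an arc $(j,l)$, put

$$p=y_l-y_j,\qquad e=\alpha(\gamma_l)-\alpha(\gamma_j),\qquad e'=\beta(\gamma_l)-\beta(\gamma_j).$$

Since $ee'\ge0$, convexity gives $\phi_{jl}(p+e)+\phi_{jl}(p+e')\le\phi_{jl}(p)+\phi_{jl}(p+e+e')$. Summing over the arcs proves the first claim. For the second, take $a=(x'-x)\vee0$ and $b=(x'-x)\wedge0$. □

The next lemma bounds the total variation of $f$ along a path by its values at the two ends, however many steps the path has.

**Lemma 3.3** *Let $f\ge0$ be a dual network function. Let $d^0,\dots,d^H$ be monotone images of $\Delta$ whose sum is $\Delta$. Put $y^h=d^h+\dots+d^H$ and $y^{H+1}=0$. Then*

$$\sum_{h=0}^H\big|f(x+y^h)-f(x+y^{h+1})\big|\le f(x)+f(x+\Delta).$$

PROOF: Let $e_h=f(x+y^h)-f(x+y^{h+1})$. Let $b^h$ be the sum of the vectors $d^l$ with $l<h$ and $e_l\le0$, and put $v_h=f(x+y^h+b^h)$.

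If $e_h\le0$, then $y^{h+1}+b^{h+1}=y^h+b^h$, so $v_h=v_{h+1}$. If $e_h>0$, then $b^{h+1}=b^h$. In that case Lemma 3.2, applied at $x+y^{h+1}$ to $d^h$ and $b^h$, gives $e_h\le v_h-v_{h+1}$. Hence

$$\sum_h\max\{e_h,0\}\le v_0-v_{H+1}\le f(x+\Delta).$$

The claim follows because $|e_h|=2\max\{e_h,0\}-e_h$ and $\sum_he_h=f(x+\Delta)-f(x)$. □

We now bound the sampling error on a fixed box.

**Lemma 3.4** *Let $f$ be one of the functions $f_i$ in (A3), with parameters $L$ and $J$, and put $\mu(x)=\mathbb Ef(x)$. Fix $U\in\mathbb Z_+^n$, $x^0\in[0,U]$ and $0<\lambda\le1$. Put $u=\sum_{j\in J}U_j$ and*

$$Y=\max_{x\in[0,U]}\Big\{(\mathbb E-\hat{\mathbb E})\big[f(x)-f(x^0)\big]-\lambda\big(\mu(x)+\mu(x^0)\big)\Big\}.$$

*Then for every $z\ge0$,*

$$\Pr\Big[Y>\frac{2600\,Lu}{\lambda N}(1+z)\Big]\le e^{-z}.$$

PROOF: We may ignore the coordinates outside $J$. If $u=0$ then $Y\le0$, so assume $u\ge1$.

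We use the following form of Bernstein's inequality. If $|\xi|\le b$, $0<\kappa\le1$ and $v\ge0$, then

$$\Pr\Big[(\mathbb E-\hat{\mathbb E})\xi>\kappa\,\mathbb E|\xi|+\frac{bv}{\kappa N}\Big]\le e^{-v}. \tag{8}$$

Indeed, $e^w\le1+w+w^2$ for $|w|\le1$, so $\mathbb Ee^{-\kappa\xi/b}\le\exp(-\kappa\mathbb E\xi/b+\kappa^2\mathbb E|\xi|/b)$. Independence and Markov's inequality give (8).

*Layers.* Let $S_w$ move every coordinate of a vector toward zero by $w$, stopping at zero. Let $H=\lfloor\log_2\max_jU_j\rfloor$. For $x\in[0,U]$, put

$$\Delta=x-x^0,\qquad y^h=S_{2^h-1}(\Delta)\quad(0\le h\le H+1).$$

Then $y^0=\Delta$, $y^{H+1}=0$ and $y^{h+1}=S_{2^h}(y^h)$. Each difference $y^h-y^{h+1}$ is a monotone image of $\Delta$. Moreover, $y^h$ belongs to the finite set

$$B_h=\{y\in\mathbb Z^J:\ |y_j|\le U_j\text{ for all }j,\ \ y_j=0\text{ whenever }U_j<2^h\}.$$

For $y\in B_h$, define the random variable

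$$g_{h,y}=f(x^0+y)-f(x^0+S_{2^h}(y)).$$

By (A3), $|g_{h,y}|\le2^hL$ and $|g_{h,y}-g_{h,y'}|\le2L\|y-y'\|_\infty$. Telescoping and Lemma 3.3 give

$$\sum_{h=0}^Hg_{h,y^h}=f(x)-f(x^0),\qquad \sum_{h=0}^H\mathbb E|g_{h,y^h}|\le\mu(x)+\mu(x^0). \tag{9}$$

*Chaining within a layer.* For $0\le k\le h$, partition $B_h$ into level-$k$ classes according to the vector $\lfloor y/2^{h-k}\rfloor$. Each partition refines the preceding one. The number of level-$k$ classes is at most

$$K_{h,k}=\prod_{j:\,U_j\ge2^h}4U_j2^{k-h}.$$

In each class, fix a member that minimizes $\mathbb E|g_{h,\cdot}|$. Let $\pi_k(y)$ be the member fixed in the level-$k$ class of $y$. These choices do not depend on the sample, and $\pi_h(y)=y$. Put

$$\xi_{h,0,y}=g_{h,\pi_0(y)},\qquad \xi_{h,k,y}=g_{h,\pi_k(y)}-g_{h,\pi_{k-1}(y)}\quad(1\le k\le h).$$

Then $g_{h,y}=\sum_k\xi_{h,k,y}$, and $\xi_{h,k,y}$ depends on $y$ only through its level-$k$ class. For $k\ge1$, the points $\pi_k(y)$ and $\pi_{k-1}(y)$ lie in one class of diameter less than $2^{h-k+1}$. Together with the choice of the fixed members, this gives, for all $k$,

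$$|\xi_{h,k,y}|\le4L2^{h-k},\qquad \mathbb E|\xi_{h,k,y}|\le2\,\mathbb E|g_{h,y}|. \tag{10}$$

Apply (8) to each of these variables, with $b=4L2^{h-k}$ and

$$\kappa_k=\frac\lambda8\,2^{-k/2},\qquad v_{h,k}=z+(H-h+1)+(k+1)+\ln K_{h,k}.$$

The probability that any of the exceptional events occurs is at most $e^{-z}(e-1)^{-2}\le e^{-z}$. Suppose that none occurs. Since $\sum_k2\kappa_k\le\lambda$, summing over $h$ and $k$ and using (9) and (10) gives

$$Y\le\frac{32L}{\lambda N}\sum_{k\ge0}2^{-k/2}\sum_{h=k}^H2^hv_{h,k}. \tag{11}$$

*Summation.* We have $\sum_h2^h\le2u$ and $\sum_h2^h(H-h+1)\le4u$. A coordinate $j$ with $U_j\ge1$ and $H_j=\lfloor\log_2U_j\rfloor$ contributes at most

$$\sum_{h\le H_j}2^h(k+3+H_j-h)\le(2k+8)U_j$$

to $\sum_h2^h\ln K_{h,k}$. The inner sum in (11) is therefore at most $(2z+4k+14)u$. Finally,

$$\sum_{k\ge0}2^{-k/2}(2z+4k+14)\le81(1+z),$$

and $32\cdot81<2600$. □

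PROOF OF THEOREM 3.1: Put $\lambda=\varepsilon/10$ and $f=\sum_if_i$, and fix an optimal solution $x^*$. By (A2) and (A3), $c\cdot x\le F(x)$ for every $x\ge0$. If $F^*=0$, then $x^*=0$ and $f(0)=0$ almost surely, so both steps return $0$ almost surely. Assume that $F^*>0$.

*Step 1: error on a box.* Fix $U$ and $x^0\in[0,U]$, and let $\hat F$ come from a sample independent of them. We claim that with probability at least $1-\delta/3$, every $x\in[0,U]$ satisfies

$$F(x)-F(x^0)\le\hat F(x)-\hat F(x^0)+\lambda\big(F(x)+F(x^0)\big)+\lambda\,c\cdot U. \tag{12}$$

Let $Y_i$ be the variable of Lemma 3.4 for $f_i$, and put

$$w_i=\frac{2600L_i}{\lambda N}\sum_{j\in J_i}U_j,\qquad\text{so that}\qquad\sum_iw_i\le\frac{2600\rho}{\lambda N}\,c\cdot U.$$

Terms with $w_i=0$ have $Y_i\le0$ and can be dropped. If none remains, (12) is immediate. For the others, put $\zeta_i=\max\{Y_i/w_i-1,0\}$. Lemma 3.4 gives $\Pr[\zeta_i>z]\le e^{-z}$, and hence $\mathbb Ee^{\zeta_i/2}\le2$.

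By convexity of the exponential, the weighted mean $\bar\zeta=\sum_iw_i\zeta_i/\sum_iw_i$ also satisfies $\mathbb Ee^{\bar\zeta/2}\le2$. Thus $\bar\zeta\le2\ln(6/\delta)$ with probability at least $1-\delta/3$. In that event, (7) gives $\sum_iY_i\le\lambda\,c\cdot U$. This implies (12), since $\mathbb Ef\le F$ on $[0,U]$.

*Step 2: lattice comparisons.* The set $\mathcal X$ is closed under $\wedge$ and $\vee$. The first-stage cost is separable, so Lemma 3.2 gives

$$\hat F_1(x^1\wedge x^*)+\hat F_1(x^1\vee x^*)\le\hat F_1(x^1)+\hat F_1(x^*).$$

Each term on the left is at least $\hat F_1(x^1)$. Therefore

$$\hat F_1(x^1\wedge x^*)\le\hat F_1(x^*),\qquad\hat F_1(x^1\vee x^*)\le\hat F_1(x^*). \tag{13}$$

*Step 3: the box $[0,x^1]$ contains a good solution.* Let $x'=x^1\wedge x^*$. It lies in $[0,x^*]$, a box that does not depend on the sample. Apply (12) to the first sample with $U=x^0=x^*$, and use (13). With probability at least $1-\delta/3$,

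$$(1-\lambda)F(x')\le(1+2\lambda)F^*. \tag{14}$$

*Step 4: the box $[0,x^1]$ is small.* Let $\Delta=(x^1\vee x^*)-x^*\ge0$. By (A2), moving from $x^*$ to $x^*+\Delta$ raises the first-stage cost by at least $c\cdot\Delta$. By (A3), it lowers $f$ by at most $\min\{f(x^*),\rho\,c\cdot\Delta\}$. Hence (13) implies, for the first sample,

$$c\cdot\Delta\le\hat{\mathbb E}\min\{f(x^*),\ \rho\,c\cdot\Delta\}.$$

If $c\cdot\Delta>2F^*$, then dividing by $\rho\,c\cdot\Delta$ yields

$$\hat{\mathbb E}\min\Big\{\frac{f(x^*)}{2\rho F^*},\,1\Big\}\ge\frac1\rho.$$

The variable being averaged lies in $[0,1]$ and has mean at most $1/(2\rho)$. By the Chernoff bound, this event has probability at most $e^{-N/(6\rho)}\le\delta/3$. Outside it,

$$c\cdot x^1\le c\cdot x^*+c\cdot\Delta\le3F^*. \tag{15}$$

*Step 5: the second sample.* Condition on the first sample, and apply (12) to the second with $U=x^1$ and $x^0=x'$. The vector $x'$ is feasible in the second problem, so $\hat F_2(x^2)\le\hat F_2(x')$. With overall probability at least $1-\delta$, we have (14), (15) and

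$$(1-\lambda)F(x^2)\le(1+\lambda)F(x')+3\lambda F^*.$$

Since $\lambda\le1/10$, it follows that

$$\frac{F(x^2)}{F^*}\le\frac{1+6\lambda-\lambda^2}{(1-\lambda)^2}\le\frac{1+6\lambda}{1-2\lambda}\le1+10\lambda=1+\varepsilon.\qquad\square$$

For the running time we use [7, Theorem 2.1]. It states that a min-cost flow problem with $n'$ nodes, $m'$ arcs and integer data of absolute value at most $B'$ can be solved in expected time $O((n'+m')\log^{O(1)}(n'+B'))$. The output includes integer optimal node prices.

**Corollary 3.5** *Let $0<\varepsilon\le1$ and $0<\delta<1$. For every capacity distribution, $N=O(rT\varepsilon^{-2}\log(2/\delta))$ sampled scenarios suffice to find, with probability at least $1-\delta$, an integer plan for $(SGHP)$ of cost at most $(1+\varepsilon)F^*$. If the costs, demands and capacities are integers at most $B$, and a scenario can be drawn in $O(T)$ time, then the expected running time is*

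$$O\big(rT^2\varepsilon^{-2}\log(2/\delta)\,\log^{O(1)}(NTB)\big).$$

PROOF: Apply Theorem 3.1 with $\rho=2rT$. Each step of the procedure minimizes

$$Nc_g\sum_tG_t+c_a\sum_{q=1}^N\sum_t(Z_{q,t}-G_t)$$

subject to (2), one copy of (4) for each sampled scenario, and possibly upper bounds on $G$. As in [2], the LP dual is an uncapacitated min-cost flow problem with $O(NT)$ nodes and arcs.

Give each arc a capacity larger than the total supply. Some optimal flow saturates no arc, so by complementary slackness the optimal node prices are unchanged. Integer optimal prices, normalized at the node representing $G_0=0$, give the required plan. □

The cost ratio $\rho$ counts only the recourse terms that a single variable affects. The sample size therefore does not grow when airports are added.

**Corollary 3.6** *Consider any finite number of airports, each described by (2) and (3), whose capacities have an arbitrary joint distribution. Suppose that:*

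- *the plans are linked by a feasible system of difference constraints on the variables $G$;*
- *each ground cost is a convex function of $G_t$ that equals $0$ at $0$ and is at least $c_g$ at $1$;*
- *each air cost is a nonnegative, nondecreasing convex function of $W_t$ with slopes at most $c_a$.*

*Then, for $0<\varepsilon\le1$ and $0<\delta<1$, a sample of $O(rT\varepsilon^{-2}\log(2/\delta))$ joint scenarios suffices to minimize total expected cost within $1+\varepsilon$, with probability at least $1-\delta$.*

PROOF: Let $f_i$ be the air cost at airport $i$. The air costs are nondecreasing, so $f_i$ is their minimum subject to (4), and is a dual network function. By (6) we may take $L_i=2c_aT$, with $J_i$ the variables of airport $i$. These sets are disjoint, so $\rho\le2rT$. □

One constraint outside (A1) can bring back the dependence on dimension. Let $\mathcal X$ consist of the vectors $x\in\{0,1\}^n$ with $\sum_jx_j\ge1$, and let $\psi_j(x_j)=x_j$. Let $f(x)=\max\{0,\max_{j\in S}x_j\}$, so that $\rho=1$. The random set $S$ omits an unknown index $j^*$ and contains each other index independently with probability $1/2$.

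The unit vector at $j^*$ costs $1$, and every other solution costs at least $3/2$. If $j^*$ is uniformly distributed, then after $N$ samples it is uniform among the indices not yet seen. Any method finds it with probability at most

$$\mathbb E\big[1/(1+\mathrm{Bin}(n-1,2^{-N}))\big]\le2^N/n.$$

Thus order $\log n$ samples are needed.

## 4 Worst-Case Instances

This section gives two families of instances of $(SGHP)$. The first bounds the number of scenarios that any method must draw, and the second bounds the number of capacity values it must read. Both bounds apply to randomized methods.

The arguments are the two-point and hypercube methods of statistics; see Tsybakov [20, Chapter 2]. We use the following standard facts about the Kullback–Leibler divergence KL, the $\chi^2$ divergence and the total variation distance TV:

- $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$.
- The two error probabilities of a test between two distributions sum to at least $1-\mathrm{TV}$, which is at least $\frac12e^{-\mathrm{KL}}$.

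Throughout, we scale the costs so that $c_a=1$ and $c_g=1/r$.

**Theorem 4.1** *Let $r\ge2$, $T\ge2$, $0<\varepsilon\le1/20$ and $0<\delta\le1/8$. Suppose that a method draws $N$ scenarios and, on every instance of $(SGHP)$ with these $r$ and $T$, returns a plan within $1+\varepsilon$ of optimal with probability at least $1-\delta$. Then*

$$N\ge\frac{r(T-1)}{113\,\varepsilon^2}\ln\frac1{4\delta}.$$

PROOF: There is one flight, scheduled in period 1. Put $\eta=10\varepsilon\le1/2$ and $b=1/(8r(T-1))$. Two distributions $P_+$ and $P_-$ are defined as follows.

| Capacity profile | Probability under $P_\pm$ |
|---|---|
| $(0,1,\dots,1)$ | $9/(8r)$ |
| $(1,0,\dots,0)$ | $(1\pm\eta)b$ |
| $(1,1,\dots,1)$ | the remainder, which exceeds $1/3$ |

Releasing the flight on time costs $9/(8r)$. Holding it for $k$ periods, where $1\le k\le T$, costs $k/r+(1\pm\eta)b(T-k)$. This is least at $k=1$, where it equals $(9\pm\eta)/(8r)$.

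Since $\eta/9>\varepsilon$, a successful plan releases the flight under $P_+$ and holds it under $P_-$. The method therefore gives a test whose two error probabilities are at most $\delta$. For one scenario,

$$\mathrm{KL}(P_+\|P_-)\le(2\eta b)^2\Big(\frac2b+3\Big)\le9\eta^2b\le\frac{113\,\varepsilon^2}{r(T-1)}.$$

The result follows from $2\delta\ge\frac12\exp(-N\,\mathrm{KL}(P_+\|P_-))$. □

Corollary 3.5 and Theorem 4.1 show that, in this range, the sample complexity of $(SGHP)$ is $\Theta(rT\varepsilon^{-2}\log(1/\delta))$. Up to a constant factor, planning an entire program needs no more scenarios than deciding whether to hold one flight.

A method might still save time by inspecting only a few periods of each scenario. In the next theorem, the method may draw any number of scenarios and is charged only for the individual values $M_t$ that it reads.

**Theorem 4.2** *Let $r\ge2$, $T\ge16r$ and $0<\varepsilon\le1/2040$. Suppose that, on every instance of $(SGHP)$ with these $r$ and $T$, a method returns a plan within $1+\varepsilon$ of optimal with probability at least $7/8$. Then on some instance with demands and capacities in $\{0,1,2\}$, it reads $\Omega(T^2/(r\varepsilon^2))$ capacity values in expectation.*

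PROOF: *The instances.* Put $\theta=1-1/r$, $n=\lfloor T/(16r)\rfloor$ and $\eta=510\varepsilon\le1/4$. Let $D_1=2$ and $D_t=1$ for $t\ge2$. The base scenario has capacity 1 in every period. For $s\in I=\{2,4,\dots,4n\}$, scenario $s$ differs from it only in having $M_s=2$ and $M_{s+1}=0$.

Given $\sigma\in\{-1,1\}^n$, put $\tau_{4i-2}=\sigma_i$ and $\tau_{4i}=-\sigma_i$. Give scenario $s$ the probability

$$p_s=\frac\theta{T-s+1}+\frac{\tau_s\eta}T\ \ge\ \frac1{4T}.$$

The sum $p_{4i-2}+p_{4i}$ does not depend on $\sigma$. Since $T-s+1\ge3T/4$, we have $\sum_sp_s\le1/(6r)$. The base scenario receives the remaining probability, which is at least $\theta$.

*A good plan reveals most of $\sigma$.* Let $w_t=\sum_{u\le t}(D_u-M_u)$. Then $w_0=0$, and $w_t=1$ for $t\ge1$, except that $w_s=0$ in scenario $s$. By (5),

$$F(G)=\mathbb E\sum_tw_t+\mathbb E\sum_t\max_{0\le u\le t}(G_u-w_u)-\theta\sum_tG_t.$$

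Let $g_t=\min\{G_t,1\}$. The maximum above is always nonnegative. It is at least $G_t-g_t$ in the base scenario, and at least $g_s$ in scenario $s$ when $t\ge s$. It follows that

$$F(G)\ge\mathbb E\sum_tw_t+\sum_{s\in I}\tau_s\eta\,\frac{T-s+1}T\,g_s-\theta\sum_{t\notin I}g_t. \tag{16}$$

Every $0$–$1$ vector $G$ is feasible and satisfies (16) with equality.

Given a plan, guess $\sigma_i=-1$ if $g_{4i-2}=1$, and $\sigma_i=1$ otherwise. By (16), each wrong guess contributes at least $3\eta/4$ to $F(G)-F^*$. The plan $G=(1,\dots,1)$ shows that

$$F^*\le T/r+T\sum_sp_s\le38n.$$

A plan within $1+\varepsilon$ of optimal therefore gives at most $38\varepsilon n/(3\eta/4)\le n/10$ wrong guesses. The expected fraction of wrong guesses is at most $1/10+1/8<1/4$.

Let $P_\sigma$ be the distribution of the method's transcript, including its random choices. Let $\sigma^{(i)}$ be $\sigma$ with its $i$th sign reversed. By the testing bound, the average of $\mathrm{TV}(P_\sigma,P_{\sigma^{(i)}})$ over $\sigma$ and $i$ is at least $1/2$. Since $\mathrm{KL}\ge2\,\mathrm{TV}^2$, Jensen's inequality shows that some $\sigma$ satisfies

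$$\sum_{i=1}^n\mathrm{KL}(P_\sigma\|P_{\sigma^{(i)}})\ge n/2. \tag{17}$$

*Each read reveals little.* Call periods $4i-2,\dots,4i+1$ block $i$. We may help the method by revealing a whole block of a sampled scenario whenever it reads one value in that block. Such a read tells it whether the scenario is $4i-2$, $4i$, or neither. Reads outside the blocks, and reads whose answers are already determined, carry no information.

For any other read in block $i$, the first two answers have conditional probabilities $p_{4i-2}/\pi$ and $p_{4i}/\pi$. Here $\pi\ge11/12$ is the total probability of the scenarios not yet excluded for that sample, and it does not depend on $\sigma$.

Reversing a sign other than $\sigma_i$ leaves this conditional distribution unchanged. Reversing $\sigma_i$ gives a $\chi^2$ divergence of at most

$$\frac2\pi\Big(\frac{2\eta}T\Big)^2\,4T\le\frac{40\eta^2}T.$$

By the chain rule for KL, the left side of (17) is at most $40\eta^2/T$ times the expected number of reads under $\sigma$. That number is therefore at least $nT/(80\eta^2)=\Omega(T^2/(r\varepsilon^2))$. □

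For fixed $r\ge2$ and $\delta\le1/8$, this matches the running time in Corollary 3.5 up to logarithmic factors.

## 5 Conclusion

The dual network structure found in [2] controls how much data the ground holding problem needs, as well as how quickly a given instance can be solved. Two flow problems on $O(rT\varepsilon^{-2}\log(2/\delta))$ sampled scenarios give a near-optimal integer plan, with probability at least $1-\delta$, for any capacity distribution. In the range of Theorem 4.1, this order is optimal.

Several limitations remain.

- The guarantee is approximate and probabilistic. Theorem 4.1 shows that no fixed number of samples can guarantee an exact optimum. For a short explicit scenario list, the exact method of [2] is still the one to use.
- The constant in (7) is large, and we have not tried to reduce it. The theorem gives a rate of growth and is not a recommended sample size.
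- The samples must be independent draws from the distribution against which the plan is evaluated.
- The upper and lower bounds on running time differ by a factor of $r^2$, apart from logarithms.

It would also be useful to know whether the first step of the procedure alone attains the optimal sample size, and whether a comparable bound holds for the dynamic models of [4] and [5].
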